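# Sparse polynomial surrogates for diffusion on graphs: sharp rates uniform in the graph, the time and the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Inverno, Ajavon and Brugiapaglia proved that parametric diffusion on a graph with community structure is holomorphic in its parameters. Their bound grows exponentially with the final time and the norm of the Laplacian, and the resulting error estimates also depend on the number of parameters. For their affine model with nonnegative weights, we remove all of these dependencies. We show that the scaled Taylor coefficients of each order of a nodal value obey a universal $\ell^q$ bound for every $q>1$. We then determine the worst-case best $s$-term error over all graphs, final times and dimensions. It is $\exp(-\Theta(\sqrt{\log s\,\log\log s}))$ for Legendre polynomials and $\exp(-\Theta(\sqrt{\log s}))$ for Chebyshev polynomials. If the diffusivities stay away from zero, it is $s^{-\Theta(1/\log\log s)}$ for both. Least squares and compressed sensing attain these rates.

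**Keywords:** diffusion on graphs · sparse polynomial approximation · electrical flows · compressed sensing

## 1 Introduction

Convergence proofs for polynomial surrogates usually start from a bounded holomorphic extension of the parameter-to-solution map [1]. D'Inverno, Ajavon and Brugiapaglia [5] carried out this program for the graph diffusion equation $\dot u=M(t,y)u$, where $y\in[-1,1]^d$ assigns a diffusivity to each pair of communities. Their Theorem 1 gives a holomorphic extension satisfying, on compact sets $\mathcal H$,

$$
\sup_{z\in\mathcal H}\|u(T,z)\|_2\le \|u_0\|_2\exp\Big(2\int_0^T\sup_{z\in\mathcal H}\|M(t,z)\|_{2\to2}\,dt\Big). \tag{1}
$$

Their error estimates contain this factor and a second one that depends on $d$. If the graph contains a clique of $n$ nodes with unit weights, the exponential in (1) is already at least $e^{2nT}$. These estimates therefore give no guarantee that is uniform over graphs.

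Related results do not fill this gap. The dimension-free rates of Bachmayr, Cohen and Migliorati [2] require uniform ellipticity and decaying parameter amplitudes. In the affine model of [5], every diffusivity ranges over all of $[0,1]$. Cohen, Dahmen, Dolbeault and Somacal [4] dispense with uniform ellipticity for elliptic problems, but their rates deteriorate with $d$. The Bohnenblust–Hille inequality, used for learning by Eskenazis and Ivanisvili [6], needs no anisotropy. However, it controls coefficients of degree $k$ only in $\ell^{2k/(k+1)}$, an exponent that tends to $2$.

Two results on static networks are closest to our approach. Rossignol [9] showed that effective resistances with uniformly elliptic random conductances concentrate on low-order interactions. Schild, Rao and Srivastava [10] proved that the entrywise absolute value of the transfer-current matrix has norm $O(\log^2|V|)$. Gurel-Gurevich, Nachmias and Sachdeva [7] improved this to $O(\log|V|)$. We prove a space-time version of this localization property and use it to control Taylor coefficients.

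### 1.1 Main contributions

1. We replace (1) by bounds that do not involve the graph, the weights, $T$ or $d$. They include $\ell^q$ bounds on the Taylor coefficients of each order, for any fixed $q>1$ (Theorem 1).
2. We determine the worst-case best $s$-term error, up to constants in the exponent (Theorem 2). In particular, a uniform rate exists without any anisotropy, no uniform algebraic rate exists, and the Legendre and Chebyshev rates differ for the model of [5].
3. We obtain the same rates from random samples. The sample size is independent of $d$ for least squares and logarithmic in $d$ for compressed sensing (Corollary 1).

### 1.2 Outline

Section 2 fixes the setting. Section 3 states the results and proves the upper bounds. Section 4 constructs graphs that give the matching lower bounds, and Section 5 discusses limitations. Corollary 1 is proved in Appendix A.

## 2 Surrogate diffusion on graphs

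### 2.1 Diffusion on graphs with community structure

Let a finite set $V$ be partitioned into $K$ communities, and put $d=K(K+1)/2$. Let $E$ be the set of pairs of distinct nodes, each oriented arbitrarily as $e=(e^+,e^-)$. Write $\nabla_eg=g(e^+)-g(e^-)$, and let $j(e)\in[d]$ label the pair of communities joined by $e$. We study

$$
\dot u=-L(t,x)u,\qquad u(0)=u_0,\qquad L(t,x)=\sum_{e\in E}x_{j(e)}W_e(t)\,\nabla_e^{\top}\nabla_e .
$$

**Assumption 1.** The weights $W_e:[0,T]\to[0,\infty)$ are continuous, and $\|u_0\|_2\le1$.

Fix a node $v$ and a number $a\in[0,1)$. Define

$$
F(x)=u_v(T,x),\qquad f(y)=F(x(y)),\qquad x_j(y)=a+(1-a)\frac{1+y_j}{2}.
$$

The case $a=0$ is the affine model of [5, Example 1], which is used in all the experiments of that paper. Its nonnegative time factors are absorbed into $W_e$.

Throughout, $c,C>0$ denote constants that depend at most on $a$ and may change from line to line.

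### 2.2 Sparse polynomial approximation

Let $\varrho$ be the uniform or the Chebyshev probability measure on $[-1,1]^d$, with orthonormal polynomials $\psi_\nu$. We write $\hat g_\nu$ for the coefficients of $g$, and regard functions of $x$ as functions of $y\sim\varrho$. The best $s$-term error is

$$
\sigma_s(g)=\min_{|S|\le s}\Big(\sum_{\nu\notin S}|\hat g_\nu|^2\Big)^{1/2}.
$$

It is $1$-Lipschitz on $L^2_\varrho$.

In one variable, $\|\psi_n\|_\infty\le\sqrt{2n+1}$. For Lipschitz $g$, the Sturm–Liouville equation gives

$$
\int(1-y^2)g'\psi_n'\,d\varrho=\gamma_n\hat g_n, \tag{2}
$$

where $\gamma_n=n(n+1)$ for Legendre and $\gamma_n=n^2$ for Chebyshev polynomials.

We use the truncated hyperbolic crosses

$$
\Lambda(k,N)=\{\nu\in\mathbb N_0^d:\ |\operatorname{supp}\nu|\le k,\ \Pi(\nu)\le N\},\qquad \Pi(\nu)=\prod_j(\nu_j+1).
$$

At most $N^2$ elements of $\Lambda(k,N)$ have a given support, because $1\le N^2\Pi(\nu)^{-2}$ and $\sum_{n\ge2}n^{-2}<1$.

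### 2.3 Killed diffusion

For $x\in[0,\infty)^d$, consider the time-reversed conductances $\mu_e(t)=x_{j(e)}W_e(T-t)$ and their Laplacian $L_\mu(t)$. They define a finite measure $d\mu=\mu_e(t)\,dt$ on $X=E\times[0,T]$.

For $B\subseteq V$, let $1_B$ denote the coordinate projection onto $B$. Let $P^B(t,r)$ be the propagator of $\dot g=-1_BL_\mu g$ on vectors supported in $B$, extended by zero. It is the transition matrix of the random walk killed on leaving $B$. Its entries are nonnegative, and its row sums, column sums and spectral norm are at most $1$.

Transposition reverses time, so every estimate for columns of $P^B$ has a counterpart for rows. For $B\ni v$, put $p^B(t)=P^B(t,0)\delta_v$ and $p=p^V$. Then $F(x)=u_0^\top p(T)$, and we define $F^B(x)=u_0^\top p^B(T)$.

## 3 Theoretical guarantees

The first lemma shows that, for each $x$, only boundedly many nodes matter. Its proof uses a weighted sum of sorted values, a device that Hendrickx and Tsitsiklis [8] used for consensus systems.

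**Lemma 1 (Flux and truncation).** *For $0<\tau<1$, let $A_\tau(x)=\{w:\max_tp(t,w)>\tau\}$. Then:*

*(a) $\int|\nabla p^B|\,d\mu\le|B|$ for every $B\ni v$;*

*(b) $|A_\tau(x)|\le9\tau^{-2}$;*

*(c) $\|p(T)-p^B(T)\|_2\le\sqrt\tau$ whenever $B\supseteq A_\tau(x)$.*

*Proof.* Let $1\le N\le|B|$. At time $t$, rank the nodes by decreasing value of $p^B$, placing the nodes of $B$ first. Put $\alpha(w)=(N+1-\operatorname{rank}w)_+$ and $\Phi(t)=\alpha^\top p^B(t)$.

The function $\Phi$ is the maximum of such expressions over all rankings. It is therefore Lipschitz, and wherever it is differentiable,

$$
-\Phi'(t)=\sum_e\mu_e(t)\,\nabla_e\alpha\,\nabla_ep^B.
$$

Each product $\nabla_e\alpha\,\nabla_ep^B$ is nonnegative. It is at least $|\nabla_ep^B|$ if an endpoint of $e$ has rank at most $N$. Since $\Phi(0)=N$ and $\Phi\ge0$, such edges carry total flux at most $N$. Taking $N=|B|$ proves (a).

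For (b), take $B=V$ and $N=\min\{|V|,\lfloor2/\tau\rfloor\}$. A node with value above $\tau/2$ has rank at most $N$. Each $w\in A_\tau\setminus\{v\}$ climbs from $\tau/2$ to $\tau$, so its edges carry flux at least $\tau/2$ while it has such a rank. An edge has two endpoints, so $(|A_\tau|-1)\tau/2\le4/\tau$.

For (c), the difference $p-p^B$ vanishes initially, solves the diffusion equation in $B$, and lies in $[0,\tau]$ outside $B$. By the maximum principle it lies in $[0,\tau]$ everywhere. Its entries sum to at most $1$, which gives (c). ∎

The next lemma extends the localization of electrical flows to arbitrary time-dependent conductances. The weighted Cauchy–Schwarz step follows [10], and the use of heat-kernel entropy follows [7]. Bisecting time according to mass is the idea of Christ and Kiselev [3].

**Lemma 2 (Space-time localization).** *Let $n=|B|$ and*

$$
\kappa\big((e,t),(e',t')\big)=\nabla_eP^B(t,t')\nabla_{e'}^\top\ \text{ for } t'<t,
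$$

*with $\kappa=0$ otherwise. The integral operator with kernel $|\kappa|$ has norm at most $C\log^3(2n)$ on $L^2(X,\mu)$.*

*Proof.* For measurable $Y,Y'\subseteq X$, put $J(Y,Y')=\int_Y\int_{Y'}|\kappa|\,d\mu\,d\mu$. The bound $|\kappa|\le2$ and Lemma 1(a), applied forward and backward in time, give

$$
J(Y,Y')\le2\mu(Y)\mu(Y'),\qquad J(Y,Y')\le2n\min\{\mu(Y),\mu(Y')\}. \tag{3}
$$

*Step 1: sets separated in time.* Suppose that $Y$ lies after time $r$ and $Y'$ lies before it. For $w\in B$, let $p_w(t)=P^B(t,r)\delta_w$ and $p_w^*(t')=P^B(r,t')^\top\delta_w$. Factoring the propagator at $r$ gives

$$
J(Y,Y')\le\sum_{w\in B}\int_Y|\nabla p_w|\,d\mu\int_{Y'}|\nabla p_w^*|\,d\mu.
$$

By Lemma 1(a), this is at most $n^3$.

Next let $\Theta(\xi)=\int_0^\xi\log(1+n\xi')\,d\xi'$. Differentiating $\sum_{w'}\Theta(p_w(t,w'))$ in time gives

$$
\int_{t>r}\nabla p_w\,\nabla\log(1+np_w)\,d\mu\le\Theta(1)\le\log(1+n).
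$$

By the mean value theorem,

$$
|\nabla_ep_w|^2\le\big(p_w(e^+)+p_w(e^-)+1/n\big)\,\nabla_ep_w\,\nabla_e\log(1+np_w).
$$

The first factor on the right sums to at most $3$ over $w\in B$. Cauchy–Schwarz therefore gives

$$
\sum_{w\in B}\Big(\int_Y|\nabla p_w|\,d\mu\Big)^2\le3\log(1+n)\,\mu(Y).
$$

The same holds for $p_w^*$ and $Y'$. Hence

$$
J(Y,Y')\le\min\Big\{n^3,\ 3\log(1+n)\sqrt{\mu(Y)\mu(Y')}\Big\}. \tag{4}
$$

*Step 2: arbitrary sets.* Let $M=\mu(Y\cup Y')$. Bisect $[0,T]$ repeatedly into intervals that carry equal mass of $Y\cup Y'$, and stop once this mass is at most $1$. The generation with mass $\beta$ has $M/\beta$ intervals. Any two times are either separated by one of the bisections or lie in the same final interval. There are three kinds of contribution to $J(Y,Y')$.

- By (4), the generations with $\beta>n^4$ together contribute at most $\sum_\beta Mn^3/\beta\le2M/n$.
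- There are at most $1+4\log_2n$ generations with $1<\beta\le n^4$. By (4) and Cauchy–Schwarz, each contributes at most $3\log(1+n)\sqrt{\mu(Y)\mu(Y')}$.
- By (3) and Cauchy–Schwarz, the final intervals contribute at most $2\sqrt{\mu(Y)\mu(Y')}$.

Thus

$$
J(Y,Y')\le C\log^2(2n)\sqrt{\mu(Y)\mu(Y')}+\frac2n\big(\mu(Y)+\mu(Y')\big). \tag{5}
$$

*Step 3: functions.* Let $\phi,\phi'\ge0$ have norm $1$. Put $Y_i=\{2^i\le\phi<2^{i+1}\}$ and $b_i=4^i\mu(Y_i)$, and define $Y_j'$ and $b_j'$ from $\phi'$ in the same way. Both sequences sum to at most $1$. By (5) and (3), respectively,

$$
2^{i+j}J(Y_i,Y_j')\le(b_i+b_j')\cdot
\begin{cases}C\log^2(2n),&2^{|i-j|}\le n,\\ 2n\,2^{-|i-j|},&2^{|i-j|}>n.\end{cases}
$$

Summing over $i,j\in\mathbb Z$ proves the lemma. ∎

We can now state the main regularity result. It concerns the scaled Taylor coefficients

$$
t_\nu(x)=\frac{x^\nu\,\partial^\nu F(x)}{\nu!}.
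$$

These are the coefficients of $\zeta\mapsto F(x\odot(1+\zeta))$, where $\odot$ is the entrywise product.

**Theorem 1 (Uniform holomorphy of parametric graph diffusion).** *Under Assumption 1, the map $z\mapsto u(T,z)$ is entire. There is an absolute constant $C$ such that the following hold for all $x\in[0,\infty)^d$ and $k\ge1$.*

*(i) If $\operatorname{Re}z_j\ge0$ for all $j$, then $\|u(T,z)\|_2\le1$. Moreover, $\sum_\nu|t_\nu(x)|^2\le1$.*

*(ii) $\displaystyle\sum_{|\nu|=k}|t_\nu(x)|\le\tfrac12\big(C\log^3(2|V|)\big)^{k-1}$.*

*(iii) For every $1<q\le2$,*

$$
\sum_{|\nu|=k}|t_\nu(x)|^q\le\Big(\frac{Ck}{q-1}\Big)^{7k}.
$$

Part (i) is the usual energy estimate. The new content is in (ii) and (iii).

*Proof.* We prove (i) and (ii) for every killed problem, writing $t_\nu^B$ for the coefficients of $F^B$. We then obtain (iii) by choosing $B$ suitably.

*Step 1: the bounded extension.* The Picard series has polynomial terms and converges locally uniformly in $z$, so the solution is entire. If $\operatorname{Re}z_j\ge0$ for all $j$, then

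$$
\frac d{dt}\|u\|_2^2=-2\sum_e(\operatorname{Re}z_{j(e)})\,W_e(t)\,|\nabla_eu|^2\le0. \tag{6}
$$

The same identity holds with killing. For $\|\zeta\|_\infty\le1$, the point $x\odot(1+\zeta)$ has nonnegative real parts. Parseval's identity on the torus now completes the proof of (i).

*Step 2: the $\ell^1$ bound.* Put $\alpha(e,t)=\nabla_eP^B(T,t)^\top u_0$ and $\beta(e,t)=\nabla_ep^B(t)$. By (6), both have squared $L^2(\mu)$ norm at most $1/2$. Iterating Duhamel's formula shows that the part of degree $k$ of $F^B(x\odot(1+\zeta))$ is

$$
(-1)^k\int_{X^k}\alpha(\xi_k)\,\kappa(\xi_k,\xi_{k-1})\cdots\kappa(\xi_2,\xi_1)\,\beta(\xi_1)\prod_{i=1}^k\zeta_{j(e_i)}\;d\mu^{\otimes k},
$$

where $\xi_i=(e_i,t_i)$. Each point of $X^k$ contributes to exactly one monomial. Taking absolute values and applying Lemma 2 gives

$$
\sum_{|\nu|=k}|t_\nu^B(x)|\le\tfrac12\big(C\log^3(2|B|)\big)^{k-1}. \tag{7}
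$$

The case $B=V$ is (ii).

*Step 3: removing the size of the graph.* Fix $0<\lambda<1$ and let $S_\lambda=\{\nu:|\nu|=k,\ |t_\nu(x)|>\lambda\}$. By (i), $|S_\lambda|\le\lambda^{-2}$. We improve this bound, assuming that $S_\lambda$ is nonempty.

Define $h$ and $\tau$ by $h=2^{-k-5}\lambda/k$ and $\sqrt\tau=(h/2)^k\lambda/4$. Put

$$
B=\bigcup_{\nu\in S_\lambda}\ \bigcup_{0\le\nu'\le\nu}A_\tau\big(x\odot(1+h\nu')\big).
$$

This union has at most $2^k\lambda^{-2}$ members. By Lemma 1(b),

$$
\log(2|B|)\le C\big(k+\log(1/\lambda)\big)^2.
$$

Let $G(\zeta)=(F-F^B)(x\odot(1+\zeta))$ and fix $\nu\in S_\lambda$. Lemma 1(c) gives $|G(h\nu')|\le\sqrt\tau$ for $\nu'\le\nu$. The forward difference quotient $h^{-k}\Delta_h^\nu G(0)$ therefore has modulus at most $(2/h)^k\sqrt\tau=\lambda/4$. This quotient is an average of values of $\partial^\nu G$ at points of $[0,kh]^d$.

On the unit polydisc, $|G|\le2$. Cauchy's estimate gives $|\partial^\nu G/\nu!|\le2^{k+1}$ on the polydisc of radius $1/2$. By the Schwarz lemma, the values of $\partial^\nu G/\nu!$ on $[0,kh]^d$ differ from its value at $0$ by at most $2^{k+3}kh=\lambda/4$.

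It follows that $|t_\nu-t_\nu^B|\le\lambda/2$, so $|t_\nu^B|\ge\lambda/2$ on $S_\lambda$. Now (7) yields

$$
|S_\lambda|\le\lambda^{-1}\big(C(k+\log(1/\lambda))\big)^{6k}.
$$

Since $|t_\nu|\le1$, we conclude that

$$
\sum_{|\nu|=k}|t_\nu|^q=q\int_0^1\lambda^{q-1}|S_\lambda|\,d\lambda
\le2C^{6k}\int_0^\infty e^{-(q-1)\xi}(k+\xi)^{6k}\,d\xi
\le\frac{2C^{6k}e^k(6k)!}{(q-1)^{6k+1}}.
$$

This proves (iii). ∎

*Remark 1 (Comparison with [5]).* The region in (i) is maximal, since a single edge produces the factor $e^{-2Tz_j}$. Theorem 1 of [5] also allows non-affine holomorphic parametrizations. No uniform approximation rate can hold in that generality, because a single edge then produces $e^{-2Tg(y)}$ for an arbitrary entire function $g$.

### 3.1 Best $s$-term approximation rates

When $a=0$, the parameter cube touches the boundary of the region in Theorem 1(i), so that region contains no Bernstein polyellipse. Two lemmas replace the usual coefficient estimates.

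**Lemma 3 (Weakening a few diffusivities).** *Let $x\in[0,\infty)^d$ and $0<\eta<1$. Let $x'$ be a random vector with $0\le x_j'\le x_j$ and $\mathbb Ex_j'\ge(1-\eta)x_j$ for all $j$. Then $\mathbb E|F(x')-F(x)|\le39\eta^{1/6}$.*

*Proof.* Primes refer to the parameter $x'$. Put $\tau=\eta^{1/3}$ and $A'=A_\tau(x')$, and define the deterministic set

$$
B=A_\tau(x)\cup\{w:\mathbb P(w\in A')\ge\sqrt\tau\}.
$$

By Lemma 1(b), $|B|\le18\tau^{-5/2}$.

Let $\bar p(t)$ be the law of the walk started at $v$ and stopped at its first node outside $B$. It solves $\dot{\bar p}=-L_\mu1_B\bar p$, and $1_B\bar p=p^B$. We have

$$
\frac d{dt}(\bar p'-\bar p)=-L_{\mu'}1_B(\bar p'-\bar p)+(L_\mu-L_{\mu'})p^B.
$$

Markov evolutions contract $\ell^1$, so Duhamel's formula and Lemma 1(a) give

$$
\mathbb E\|\bar p'(T)-\bar p(T)\|_1\le2\eta\int|\nabla p^B|\,d\mu\le2\eta|B|.
$$

From now on, evaluate all vectors at time $T$. A walk that leaves $B$ but not $B\cup A'$ must first exit $B$ at a node of $A'\setminus B$. Hence $\|p'^{\,B\cup A'}-p'^{\,B}\|_1\le\bar p'(A'\setminus B)$. Applying Lemma 1(c) at both $x$ and $x'$, we get

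$$
\begin{aligned}
\|p'-p\|_2&\le2\sqrt\tau+\bar p'(A'\setminus B)+\|1_B(\bar p'-\bar p)\|_1\\
&\le2\sqrt\tau+\bar p(A'\setminus B)+\|\bar p'-\bar p\|_1 .
\end{aligned}
$$

Since $\bar p$ is deterministic, the definition of $B$ gives $\mathbb E\,\bar p(A'\setminus B)\le\sqrt\tau$. The total expectation is therefore at most $3\sqrt\tau+36\eta\tau^{-5/2}=39\eta^{1/6}$. ∎

**Lemma 4 (Weighted coefficient bound).** *Let $a=0$, and let $G$ be holomorphic with $|G|\le1$ on $\{\operatorname{Re}z>0\}^d$. Put $w_0=1$. For $n\ge1$, put $w_n=1+\log(n+1)$ in the Legendre case and $w_n=5/4$ in the Chebyshev case. Then*

$$
\sum_\nu w_\nu|\hat G_\nu|^2\le1,\qquad w_\nu=\prod_jw_{\nu_j}.
$$

*Proof.* By a small translation and Fatou's lemma, we may assume that $G$ is holomorphic and bounded by $1$ on slightly larger half-planes.

Let $g$ be a bounded holomorphic function on one such half-plane. Let $\mathsf P_x(d\xi)=x\,d\xi/(\pi(x^2+\xi^2))$ be the Poisson measure. Since $g(x)=\int g(i\xi)\,\mathsf P_x(d\xi)$,

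$$
\int|g(i\xi)|^2\,\mathsf P_x(d\xi)=|g(x)|^2+\mathcal D(x),\qquad
\mathcal D(x)=\int|g(i\xi)-g(x)|^2\,\mathsf P_x(d\xi).
$$

We claim that

$$
\mathbb E\,\mathcal D(x)\ge\sum_n(w_n-1)|\hat g_n|^2. \tag{8}
$$

Given (8), the sum $\sum_n w_n|\hat g_n|^2$ is at most the integral of $|g(i\xi)|^2$ against the probability measure $\mathbb E\,\mathsf P_x$. Applying this in each variable in turn proves the lemma.

*Legendre case.* The function $h(z)=(g(z)-g(x))/(z-x)$ belongs to the Hardy space $H^2$ of the half-plane. The Fejér–Riesz inequality states that $\int_0^\infty|h(\xi)|^2d\xi\le\frac12\int_{\mathbb R}|h(i\xi)|^2d\xi$. It gives $\mathcal D(x)\ge\frac{2x}\pi\int_0^1|h(\xi)|^2d\xi$. Integrating in $x$, symmetrizing, and using $x+\xi\ge|x-\xi|$, we obtain

$$
\mathbb E\,\mathcal D\ge\frac1\pi\int_0^1\!\!\int_0^1\frac{|g(x)-g(\xi)|^2}{|x-\xi|}\,d\xi\,dx=\frac4\pi\sum_nH_n|\hat g_n|^2,
$$

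where $H_n=1+\frac12+\dots+\frac1n\ge\log(n+1)$. The equality is Tuck's identity [11]. It holds because the symmetric operator $g\mapsto\int_0^1\frac{g(x)-g(\xi)}{|x-\xi|}d\xi$ sends $x^n$ to $2H_nx^n$ plus lower-order terms, so its eigenfunctions are the Legendre polynomials.

*Chebyshev case.* Expanding $g$ in powers of $(z-x)/(z+x)$ gives $\mathcal D(x)\ge|2xg'(x)|^2$. Write $x=\sin^2(\theta/2)$, with $\theta$ uniform on $[0,\pi]$. Then $\theta|\partial_\theta g|=\theta\cot(\theta/2)\,|xg'(x)|\le2|xg'(x)|$. Hardy's inequality

$$
\int_0^\pi\big|g-g|_{\theta=\pi}\big|^2\,d\theta\le4\int_0^\pi\theta^2|\partial_\theta g|^2\,d\theta
$$

now gives $\operatorname{Var}g\le4\,\mathbb E\,\mathcal D$, which is (8). ∎

Let $\Sigma_s$ be the supremum of $\sigma_s(f)$ over all node sets, community partitions, final times and output nodes, and over all weights and initial data satisfying Assumption 1. Define $\omega$ and $\Omega$ as follows.

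| Case | $\omega(s)$ | $\Omega(\ell)$ |
|---|---|---|
| $a=0$, Chebyshev | $\sqrt{\log s}$ | $\ell^2$ |
| $a=0$, Legendre | $\sqrt{\log s\,\log\log s}$ | $\ell^2/\log\ell$ |
| $0<a<1$, either basis | $\log s/\log\log s$ | $\ell\log\ell$ |

For each fixed $b>0$, the quantity $\omega(e^{b\Omega(\ell)})$ is comparable to $\ell$ as $\ell\to\infty$.

**Theorem 2 (Sharp uniform rates).** *There are constants $c,C,s_0>0$, depending only on $a$, such that*

$$
e^{-C\omega(s)}\le\Sigma_s\le e^{-c\,\omega(s)}\qquad\text{for all } s\ge s_0.
$$

*For $a=0$, the lower bound already holds for unweighted, time-independent graphs.*

*Proof of the upper bound.* Let $\ell\ge3$. We find integers $k\le C\ell$ and $N,s\le e^{C\Omega(\ell)}$, depending only on $\ell$, $a$ and the basis, such that every $f$ admits a set $S$ with

$$
S\subseteq\Lambda(k,N),\qquad|S|\le s,\qquad\sum_{\nu\notin S}|\hat f_\nu|^2\le3e^{-2\ell}. \tag{9}
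$$

This implies the upper bound. By the *mass* of an index set we mean the sum of $|\hat f_\nu|^2$ over it.

*Step 1: large individual degrees when $a=0$.* Let $R>1$, $\delta=1/R$ and $\eta=\mathbb P(x_1\le\delta)$, so that $\eta\le\sqrt\delta$. Put $G(x)=F(x\vee\delta)$, where the maximum is taken entrywise.

We generate $x$ in two stages. First draw $x^0$ with every coordinate conditioned to exceed $\delta$. Then replace each coordinate, independently with probability $\eta$, by a draw conditioned to be at most $\delta$. Given $x^0$, Lemma 3 applies to both $x$ and $x\vee\delta$. Since $|F-G|\le2$, it follows that $\mathbb E|F-G|^2\le156\,\delta^{1/12}$.

By Theorem 1(i), almost everywhere,

$$
\sum_j(1-y_j^2)|\partial_{y_j}G|^2=\sum_jx_j(1-x_j)|\partial_{x_j}G|^2\le1/\delta.
$$

Then (2) and Bessel's inequality give $\sum_\nu\|\nu\|_2^2\,|\hat G_\nu|^2\le R$. Consequently,

$$
\Big(\sum_{\|\nu\|_\infty>R}|\hat f_\nu|^2\Big)^{1/2}\le13R^{-1/24}+R^{-1/2}\le14R^{-1/24}. \tag{10}
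$$

*Step 2: choice of $k$ and $N$.* Suppose first that $a=0$, and take $R=(14e^\ell)^{24}$. By (10) and Lemma 4, the indices with $\|\nu\|_\infty>R$ or $w_\nu>e^{2\ell}$ have mass at most $2e^{-2\ell}$.

Every remaining index has at most $9\ell$ nonzero entries, since $w_n\ge5/4$ for $n\ge1$. It therefore satisfies $\log\Pi(\nu)\le C\ell^2$. In the Legendre case we can do better. Put $U=\log(R+1)$. Concavity of $\log(1+\xi)$ on $[0,U]$ gives

$$
\log\Pi(\nu)\le\frac U{\log(1+U)}\,\log w_\nu\le\frac{C\ell^2}{\log\ell}.
$$

Suppose now that $a>0$. By Theorem 1(i), $|f|\le1$ on the polydisc of radius $\rho=(1+a)/(1-a)$. Its homogeneous part of degree $i$ is thus bounded by $\rho^{-i}$ on $[-1,1]^d$. Hence the indices with $|\nu|>C\ell$ have mass at most $e^{-2\ell}$. The others satisfy $\Pi(\nu)\le2^{|\nu|}\le e^{C\ell}$.

In all three cases we obtain $k\le C\ell$ and $N\le e^{C\Omega(\ell)}$ such that the mass outside $\Lambda(k,N)$ is at most $2e^{-2\ell}$.

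*Step 3: sparsity inside $\Lambda(k,N)$.* As in [2], we pass from Taylor coefficients at a moving point to orthogonal coefficients by integration by parts. For $n\ge1$, Markov's inequality for polynomials gives

$$
|(1-y)\psi_n'(y)|/\gamma_n\le2\sqrt{2n+1}\le(n+1)^2.
$$

Also, $(1+y_j)\partial_{y_j}=(x_j-a)\partial_{x_j}$ and $0\le x_j-a\le x_j$. Applying (2) in each variable of $\operatorname{supp}\nu$ gives

$$
|\hat f_\nu|\le\Pi(\nu)^2\,\mathbb E|t_{\nu\wedge1}(x)|,
$$

where $\nu\wedge1$ is the indicator vector of $\operatorname{supp}\nu$.

Each support occurs at most $N^2$ times in $\Lambda(k,N)$. Jensen's inequality and Theorem 1(iii) therefore give

$$
\sum_{\nu\in\Lambda(k,N)}|\hat f_\nu|^{3/2}\le N^5(Ck)^{7k}=:A.
$$

Let $\lambda=e^{-4\ell}A^{-2}$ and $S=\{\nu\in\Lambda(k,N):|\hat f_\nu|>\lambda\}$. The mass of $\Lambda(k,N)\setminus S$ is at most $\lambda^{1/2}A=e^{-2\ell}$. By Parseval's identity, $|S|\le s:=\lceil\lambda^{-2}\rceil$. Finally,

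$$
\log s\le C(\ell+\log N+k\log k)\le C\Omega(\ell).
$$

This proves (9). ∎

The lower bounds are proved in Section 4.

### 3.2 Convergence guarantees for least squares and compressed sensing

Draw $y_1,\dots,y_m$ independently from $\varrho$. Put $b_i=(f(y_i)+n_i)/\sqrt m$, where $\boldsymbol n=(n_i)$ is arbitrary noise. For a given index set, let $\Psi=(\psi_\nu(y_i)/\sqrt m)_{i,\nu}$.

**Corollary 1 (Uniform convergence of surrogates).** *Let $0<\epsilon<1$ and $\ell\ge3$, and take $k,N,s,S$ as in (9). Define $\tilde f=\sum_\nu\tilde z_\nu\psi_\nu$ in either of the following ways.*

*(a) Least squares: $m\ge e^{C\Omega(\ell)}\log(2/\epsilon)$, and $\tilde z$ minimizes $\|\Psi z-b\|_2$ over $\mathbb C^S$.*

*(b) Square-root LASSO: $m\ge e^{C\Omega(\ell)}\log(2d/\epsilon)$, and $\tilde z$ minimizes $\lambda\|z\|_1+\|\Psi z-b\|_2$ over $\mathbb C^{\Lambda(k,N)}$, where $\lambda=e^{-\ell}/\sqrt s$.*

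*Then, with probability at least $1-\epsilon$,*

$$
\|f-\tilde f\|_{L^2_\varrho}\le14e^{-\ell}+3\|\boldsymbol n\|_2/\sqrt m.
$$

The noiseless error is therefore at most $Ce^{-c\,\omega(\tilde m)}$ for large $\tilde m$, where $\tilde m$ is $m$ divided by the respective logarithm. Method (b) requires no knowledge of the graph, of $T$ or of $S$. By Theorem 2, the function $\omega$ has the best possible order for surrogates with at most $m$ terms in the given basis.

## 4 Extremal graphs

To finish the proof of Theorem 2, we show that for every large integer $\ell$,

$$
\Sigma_s\ge e^{-C\ell}\qquad\text{whenever } s\le e^{c\,\Omega(\ell)}. \tag{11}
$$

### 4.1 Edge-dependent diffusion with $a=0$

Take two cliques $\mathcal C_\pm$ of $M\ge2k$ nodes each, with marked nodes $b_\pm$. Join $b_+$ to $b_-$ by $k$ internally disjoint paths of $D\ge2$ edges. All weights equal $1$.

Each clique is a community, and so is each interior node of a path. The cliques thus have parameters $x_\pm$, and edge $j$ of path $i$ has its own parameter $x_{ij}$.

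Let $U$ equal $\pm1$ on $\mathcal C_\pm$ and $0$ elsewhere. Take $u_0=U/\sqrt{2M}$, $v\in\mathcal C_+\setminus\{b_+\}$ and $T=\theta M/2$, with $\theta$ chosen below.

*Step 1: reduction to a product.* Put $R_i=\sum_jx_{ij}^{-1}$, $\gamma=\frac2M\sum_iR_i^{-1}\le1$ and $\xi=\min\{x_+,x_-\}$. Let $\varphi$ equal $U$ on the cliques and be harmonic along the paths. Then $L\varphi=M\gamma(\delta_{b_+}-\delta_{b_-})$.

Put $\chi=-\gamma(\delta_{b_+}/x_+-\delta_{b_-}/x_-)$ and $\Phi=\varphi+\chi$. A direct calculation gives $L\Phi=\gamma U+L_{\rm paths}\chi$, where $L_{\rm paths}$ is the Laplacian of the path edges. Hence

$$
\|\Phi-U\|_2\le CkD/\xi,\qquad\|L\Phi-\gamma\Phi\|_2\le C\gamma kD/\xi.
$$

By Duhamel's formula, $\|e^{-TL}\Phi-e^{-T\gamma}\Phi\|_2\le\|L\Phi-\gamma\Phi\|_2/\gamma$. It follows that

$$
\|e^{-TL}U-e^{-T\gamma}U\|_2\le CkD/\xi.
$$

The vector on the left is constant on the $M-1$ unmarked nodes of $\mathcal C_+$. Therefore

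$$
|\sqrt{2M}\,F-G|\le\frac{CkD}{\xi\sqrt M},\qquad G=\prod_{i=1}^ke^{-\theta/R_i}.
$$

The left side is also at most $2$ by the maximum principle. Since $\mathbb P(\xi\le M^{-1/4})\le2M^{-1/8}$, we obtain

$$
\|\sqrt{2M}\,f-G\|_{L^2_\varrho}\le CkD\,M^{-1/16}. \tag{12}
$$

*Step 2: the variance of one factor.* Let $\phi=e^{-\theta/R_1}$. Choose

$$
(\xi_0,\theta)=\begin{cases}\big((4D)^{-1},\,4D\log(4D)\big)&\text{in the Legendre case},\\ \big((4D)^{-2},\,32D^2\big)&\text{in the Chebyshev case}.\end{cases}
$$

In both cases, $\mathbb P(x_{11}\le\xi_0)\le1/(4D)$ and $\mathbb E[x_{11}^{-1};\,x_{11}>\xi_0]\le\theta/(4D)$. A union bound and Markov's inequality give $\mathbb P(R_1\le\theta)\ge1/2$.

On the other hand, $\mathbb P(R_1\ge2\theta)\ge\mathbb P(\min_jx_{1j}\le1/(2\theta))$. This is at least $c/\log D$ in the Legendre case and at least $c$ in the Chebyshev case.

We have $\phi\le e^{-1}$ when $R_1\le\theta$, and $\phi\ge e^{-1/2}$ when $R_1\ge2\theta$. Thus $\operatorname{Var}\phi\ge c/\log D$ and $\operatorname{Var}\phi\ge c$, respectively.

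*Step 3: symmetry.* The function $\phi$ is holomorphic and bounded by $1$ on $\{\operatorname{Re}z>0\}^D$. By Lemma 4, its coefficients at the indices $(n,\dots,n)$, $n\ge1$, have mass at most $(4/5)^D$. The indices whose entries are not all equal therefore have mass

$$
\mathcal V\ge\operatorname{Var}\phi-(4/5)^D.
$$

Each such index has at least $D$ distinct permutations, and these all have the same coefficient.

Consequently, $G$ has mass $\mathcal V^k$ on orbits that each consist of at least $D^k$ equal coefficients. It follows that $\sigma_s(G)^2\ge\mathcal V^k/2$ for $s\le D^k/2$.

Take $D=\lceil e^\ell\rceil$. Take $k=\lceil\ell/\log\ell\rceil$ in the Legendre case and $k=\ell$ in the Chebyshev case. Then $\mathcal V^k\ge e^{-C\ell}$ and $D^k\ge e^{\Omega(\ell)}$. For $M=\lceil e^{C'\ell}\rceil$ with $C'$ large, the error in (12) is at most $\sigma_s(G)/2$. Thus $\sigma_s(f)\ge\sigma_s(G)/(2\sqrt{2M})$, which proves (11) for $a=0$. ∎

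### 4.2 Time-and-edge-dependent diffusion with $a>0$

Here we make the diffusion imitate a product of Hadamard matrices. We first share parameters freely among edges, and restore the community structure in the last step.

Let $D$ be a power of $2$ in $(\sqrt\ell/2,\sqrt\ell\,]$. Let $H$ be the symmetric orthogonal Sylvester matrix of order $D$, whose entries are $\pm D^{-1/2}$. Write $\mathbf e_j$ for the standard basis vectors of $\mathbb R^D$.

*Step 1: a finite Gaussian space.* Divide $\mathbb R$ into $Q=\ell^8$ intervals of equal standard Gaussian measure. Let $Z$ be the set of the $Q^D$ product cells in $\mathbb R^D$. We regard $L^2(Z)$, with normalized counting measure, as a subspace of Gaussian $L^2$. Let $\mathsf E$ be the orthogonal projection onto it.

Put $\iota b=\mathsf E\langle b,\cdot\rangle$ for $b\in\mathbb R^D$. By independence of the coordinates, $\|\iota b-\langle b,\cdot\rangle\|=\delta\|b\|_2$, where $\delta$ is the error in one dimension. The two unbounded intervals contribute at most $\sqrt{6/Q}$ to $\delta^2$, by Cauchy–Schwarz. The others have total length at most $2\sqrt{2\log Q}$ and contribute at most $8Q^{-1}\log Q$. Hence $\delta\le C\ell^{-2}$.

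The operator $\mathsf Hg=\mathsf E(g\circ H)$ is a symmetric doubly stochastic matrix on $Z$, and $\|\mathsf H\iota-\iota H\|\le\delta$. Reflection in coordinate $j$ defines an involution $\mathsf R_j$ of $Z$, and $I-\mathsf R_j$ is a graph Laplacian.

*Step 2: the diffusion.* Let $V_0$ consist of copies $Z_0,\dots,Z_\ell$ of $Z$. Start from $g(0)=\iota\mathbf e_1$ on $Z_0$ and $0$ elsewhere. For $i=1,\dots,\ell$, run two phases:

1. Join $Z_{i-1}$ to $Z_i$ with weight matrix $\mathsf H$ and parameter $x_{i0}$.
2. Apply the Laplacian $\sum_{j=1}^Dx_{ij}(I-\mathsf R_j)$ on $Z_i$.

Each phase is switched on by a continuous nonnegative bump of integral $1$, and these bumps have disjoint supports. The final state on $Z_\ell$ is obtained from $\iota\mathbf e_1$ by applying, for $i=1,\dots,\ell$, the matrices

$$
e^{-\sum_jx_{ij}(I-\mathsf R_j)}\;e^{-x_{i0}}\sinh(x_{i0}\mathsf H).
$$

For a single coordinate $x=x(y)$, put $\beta=\mathbb E[e^{-2x}\psi_1(y)]\ne0$ and $\gamma=\mathbb E[e^{-x}\sinh x]>0$. Define

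$$
\mathsf U=\gamma^{-1}\mathbb E[e^{-x}\sinh(x\mathsf H)],\qquad
\mathsf S_j=\beta^{-1}\mathbb E\big[\psi_1(y_j)\,e^{-\sum_{j'}x_{j'}(I-\mathsf R_{j'})}\big].
$$

The coefficient of $\prod_i\psi_1(y_{ij_i})$ in the final state on $Z_\ell$ is $(\beta\gamma)^\ell$ times

$$
\mathsf S_{j_\ell}\mathsf U\cdots\mathsf S_{j_1}\mathsf U\,\iota\mathbf e_1. \tag{13}
$$

*Step 3: the coefficients are spread out.* We have $\|\mathsf U\|\le1$. For odd $r$, we have $\|\mathsf H^r\iota-\iota H\|\le r\delta$. Since $x\cosh x\le2\sinh x$ on $[0,1]$, this gives $\|\mathsf U\iota-\iota H\|\le2\delta$.

Consider functions that are odd in the coordinates of a set $\mathcal I$ and even in the others. On them, $\mathsf S_j$ acts as the scalar $\vartheta^{|\mathcal I|-1}$ if $j\in\mathcal I$, and as $0$ otherwise. Here

$$
\vartheta=\mathbb Ee^{-2x}\le(1+e^{-2})/2<2^{-1/2},
$$

by convexity and $\mathbb Ex\ge1/2$. Hence $\sum_j\mathsf S_j^2\le I$ and $\mathsf S_j\iota=\iota\,\mathbf e_j\mathbf e_j^\top$.

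By telescoping, the family (13) lies within $2\ell\delta$, in the norm of $\ell^2([D]^\ell;L^2(Z))$, of the family

$$
H_{j_\ell j_{\ell-1}}\cdots H_{j_11}\,\iota\mathbf e_{j_\ell}=\pm D^{-\ell/2}\,\iota\mathbf e_{j_\ell}.
$$

The latter has squared norm $1-\delta^2$. At each cell, its entries fall into groups of $D^{\ell-1}$ entries of equal modulus. Deleting $s\le D^{\ell-1}/2$ entries at each cell therefore leaves at least half of its squared norm.

For large $\ell$, we have $\sqrt{(1-\delta^2)/2}-2\ell\delta\ge1/2$. Averaging over the cells gives a node $z\in Z_\ell$ with

$$
\sigma_s\big(g_z(T,\cdot)\big)\ge\tfrac12|\beta\gamma|^\ell,\qquad s=D^{\ell-1}/2\ge e^{c\ell\log\ell}. \tag{14}
$$

*Step 4: community structure.* Replace each node of $V_0$ by $M$ copies, and put all copies in one community. Replace each edge $e$ by an auxiliary node, joined with weight $2W_e(t)$ to all copies of both endpoints. Auxiliary nodes whose edges share a parameter form one community. The new graph has the structure required in Section 2.1.

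Let $U(t)$ equal $g_w(t)$ on the copies of $w$, and $(g_{e^+}(t)+g_{e^-}(t))/2$ on the auxiliary node of $e$. Then $\dot U+LU$ vanishes on the copies and equals $\dot U$ on the auxiliary nodes. Since $\log|V_0|=O(\sqrt\ell\log\ell)$, the solution with $u(0)=U(0)$ satisfies

$$
\|u(T)-U(T)\|_2\le|V_0|\int_0^T\|\dot g\|_2\,dt\le2\ell(D+1)|V_0|^{3/2}\le e^{C\ell},
$$

independently of $M$.

By symmetry among the copies, the error at a copy $v$ of $z$ is at most $e^{C\ell}/\sqrt M$. Choose $M=\lceil e^{C'\ell}\rceil$ so that this is at most half of the lower bound in (14). Dividing the initial datum by $\|U(0)\|_2\le e^{C\ell}\sqrt M$ gives (11). This completes the proof of Theorem 2. ∎

## 5 Conclusion

A nodal value of affine graph diffusion can be approximated to accuracy $e^{-\ell}$ with $e^{O(\Omega(\ell))}$ polynomial terms, whatever the graph, the final time and the number of communities. The order of this exponent cannot be improved. These are worst-case statements. For one fixed problem, the rates of [5] are eventually faster, with constants that depend on the problem.

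The restriction to a single output node cannot simply be dropped. Consider $D$ disjoint edges with independent parameters, initial values $\pm(2D)^{-1/2}$ at the ends of each edge, and $T=1$. Any common index set of at most $D/2$ terms leaves a Euclidean error bounded away from zero.

We have not determined the constants in the exponents of Theorem 2. Our lower bounds also leave open whether surrogates other than sparse polynomials, such as low-rank tensor formats, achieve a uniform algebraic rate.

## References

[1] B. Adcock, S. Brugiapaglia, C. G. Webster, *Sparse Polynomial Approximation of High-Dimensional Functions*, SIAM, 2022.

[2] M. Bachmayr, A. Cohen, G. Migliorati, Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients, arXiv:1509.07045.

[3] M. Christ, A. Kiselev, Maximal functions associated to filtrations, *J. Funct. Anal.* 179 (2001), 409–425.

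[4] A. Cohen, W. Dahmen, M. Dolbeault, A. Somacal, Reduced order modeling for elliptic problems with high contrast diffusion coefficients, arXiv:2304.10971.

[5] G. A. D'Inverno, K. Ajavon, S. Brugiapaglia, Surrogate models for diffusion on graphs via sparse polynomials, arXiv:2502.06595.

[6] A. Eskenazis, P. Ivanisvili, Learning low-degree functions from a logarithmic number of random queries, *Proc. STOC*, 2022.

[7] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva, A tight bound on localization of electrical flows, preprint, 2026.

[8] J. M. Hendrickx, J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, arXiv:1102.2361.

[9] R. Rossignol, Noise-stability and central limit theorems for effective resistance of random electric networks, *Ann. Probab.* 44 (2016), 1053–1106.

[10] A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, arXiv:1708.01632.

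[11] E. O. Tuck, Some methods for flows past blunt slender bodies, *J. Fluid Mech.* 18 (1964), 619–635.

## Appendix A. Proof of Corollary 1

In both cases put $\lambda=e^{-\ell}/\sqrt s$. Let $z^*$ be the restriction of $(\hat f_\nu)$ to $S$, and let $f_S$ be the corresponding polynomial. Then $\|z^*\|_1\le\sqrt s$. On $\Lambda(k,N)$ we have $|\psi_\nu|\le N$, so $|f-f_S|\le1+N\sqrt s$.

The index set has at most $s$ elements in case (a), and at most $(d+1)^kN^2$ elements in case (b). The quantities $N$, $s$, $k$ and $\lambda^{-1}$ are all at most $e^{C\Omega(\ell)}$. For the stated values of $m$, Hoeffding's inequality, (9) and a union bound therefore show that, with probability at least $1-\epsilon$,

$$
\max_{\nu,\nu'}|(\Psi^*\Psi-I)_{\nu\nu'}|\le\lambda^2,\qquad
\frac1m\sum_{i=1}^m|(f-f_S)(y_i)|^2\le9e^{-2\ell}.
$$

We work on this event. With $r=4e^{-\ell}+\|\boldsymbol n\|_2/\sqrt m$, we have $\lambda\|z^*\|_1+\|\Psi z^*-b\|_2\le r$. Moreover, every vector $h$ on the index set satisfies

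$$
\|h\|_2^2\le\|\Psi h\|_2^2+\lambda^2\|h\|_1^2.
$$

Take $h=\tilde z-z^*$. In both cases, minimality gives $\|\Psi h\|_2\le2r$. In case (a), $\lambda^2\|h\|_1^2\le e^{-2\ell}\|h\|_2^2\le\frac12\|h\|_2^2$. In case (b), minimality also gives $\lambda\|h\|_1\le2r$. Either way, $\|h\|_2^2\le8r^2$. By (9),

$$
\|f-\tilde f\|_{L^2_\varrho}\le\sqrt3\,e^{-\ell}+\sqrt8\,r\le14e^{-\ell}+3\|\boldsymbol n\|_2/\sqrt m. \qquad\blacksquare
$$
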